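\documentclass{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Sharp Uniform Error Estimates for the Lanczos Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lanczos method, random initial vector, worst-case error, Gaussian quadrature}
\subjclass{65F15, 15A18, 41A55}

\begin{document}

\begin{abstract}
We study the worst-case error, over all $n\times n$ real symmetric matrices, of $m<n$ iterations of the Lanczos method for the largest eigenvalue, in exact arithmetic and from a uniformly random initial vector. Known upper bounds are governed by the dimension $n$. We show that the correct parameter is $k=n-m$. For every $m<n$, the worst-case expected error, relative to the width of the spectrum, is within absolute constant factors of $\min\{1,\ln^2(k+1)/m^2\}$. When $k\to\infty$ and $\ln k=O(m)$, it equals
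$$\tanh^2\left(\frac{\ln k-\ln\ln\ln k+\ln 2+o(1)}{4m-2}\right),$$
and the same formula holds in every fixed $p$-norm, $1\le p<\infty$. We also find the worst-case probability that the error exceeds a given level, exactly when $k=1$, and up to a factor $1+o(1)$ when $k\to\infty$ and the level is at most $\tanh^2(k^{1/8}/(2m-1))$. For $m=o(n)$, we locate the largest error that a matrix can force with probability $1-o(1/n)$.
\end{abstract}

\maketitle

\section{Introduction}

The Lanczos method is the standard tool for approximating an extremal eigenvalue of a large symmetric matrix. Let $\mathcal S^n$ be the set of real symmetric $n\times n$ matrices, and let $A\in\mathcal S^n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. In exact arithmetic, $m$ iterations from an initial vector $b$ produce the Ritz value
$$\lambda_1^{(m)}=\max_{x\in\mathcal K_m(A,b)\setminus\{0\}}\frac{x^TAx}{x^Tx},\qquad \mathcal K_m(A,b)=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}.$$
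We take $b$ uniformly distributed on the unit sphere of $\mathbb R^n$, and study the relative error
$$\err=\err_m(A,b)=\frac{\lambda_1-\lambda_1^{(m)}}{\lambda_1-\lambda_n},$$
with $\err=0$ if $\lambda_1=\lambda_n$. An estimate is called uniform if it involves only $n$ and $m$. The basic one, due to Kuczy\'nski and Wo\'zniakowski \cite{KW}, is
\begin{equation}\label{eqn:kw}
\sup_{A\in\mathcal S^n}\bP[\err>\epsilon]\le 1.648\sqrt n\,e^{-(2m-1)\sqrt\epsilon}.
\end{equation}
It leads to an expected error of order at most $\ln^2 n/m^2$.

The method is exact at $m=n$, and \eqref{eqn:kw} takes no account of this. It is therefore natural to ask how long the factor $\ln^2 n$ persists, and what replaces it. The following special cases of our results indicate the answer.

\begin{example}
After $m=\lfloor n/2\rfloor$ iterations, the worst-case expected error is $(1+o(1))\ln^2 n/(16m^2)$, so the logarithmic factor is still fully present. After $m=n-1$ iterations,
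$$\sup_{A\in\mathcal S^n}\bP[\err\ge\epsilon]=\frac2\pi\arctan\frac{1}{\sinh\big((2m-1)\artanh\sqrt\epsilon\big)},\qquad 0<\epsilon<1,$$
and the worst-case expected error is of order $m^{-2}$. Here the factor $\sqrt n$ in \eqref{eqn:kw} has disappeared entirely.
\end{example}

\subsection{Related Work}

Further probabilistic upper bounds were given by van Dorsselaer, Hochstenbach and van der Vorst \cite{DHV}, and by Tropp \cite{Tr}, who also treated block methods. For a single initial vector, \cite[Theorem 1.6]{Tr} gives
\begin{equation}\label{eqn:tropp}
\sup_{A\in\mathcal S^n}\E[\err]\le\left(\frac{\ln(8n)+2.70}{4m-2}\right)^2 .
\end{equation}

Our starting point is the main theorem of Urschel \cite[Theorem 3.1]{U}. It contains the upper bound
\begin{equation}\label{eqn:urschel}
\sup_{A\in\mathcal S^n}\E[\err^p]^{1/p}\le .068\,\frac{\ln^2\big(n(m-1)^{8p}\big)}{(m-1)^2},\qquad n\ge100,\ m\ge10,\ p\ge1,
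\end{equation}
and three lower bounds. For suitable matrices, with probability $1-o(1/n)$,
\begin{equation}\label{eqn:urschel_lb}
\err\ge\begin{cases}1-o(1)&\text{if } m=o(\ln n),\\ .015\,\ln^2n/(m^2\ln^2\ln n)&\text{if } m=\Theta(\ln n),\\ 1.08/m^2&\text{if } m\to\infty \text{ and } m=o(\sqrt{n/\ln n}).\end{cases}
\end{equation}

Lower bounds also come from the study of matrix-vector query complexity. Simchowitz, El Alaoui and Recht \cite{SER} showed that accuracy $\epsilon$ requires order $\epsilon^{-1/2}\ln n$ products once $n$ exceeds a polynomial in $1/\epsilon$. The first line of \eqref{eqn:urschel_lb} is deduced from their work. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} showed that accuracy of order $n^{-2}$ requires order $n$ products. Bakshi and Narayanan \cite{BN} proved an $\epsilon^{-1/2}\ln n$ lower bound for spectral low-rank approximation, assuming $n=\Omega(\epsilon^{-2})$ in the case of single-vector Krylov iteration. They used a matrix with one outlying eigenvalue and equal multiplicities at Chebyshev extrema. These papers treat general adaptive algorithms, whereas our results concern only the Lanczos method. Their constants are unspecified, and they give no logarithmic factor when $m$ is comparable to $n$.

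When $b$ may be chosen together with $A$, the sharpness of Chebyshev-type estimates is well understood; see Greenbaum \cite{Gr} for conjugate gradients and Li \cite{Li} for the Lanczos method.

\subsection{Contributions and Remainder of Paper}

We replace \eqref{eqn:urschel} and \eqref{eqn:urschel_lb} by matching upper and lower bounds in terms of $k=n-m$.

Theorem \ref{thm:tail} concerns probabilities. It gives a bound of the type \eqref{eqn:kw} with $k$ in place of $n$, for all $m<n$. As $k\to\infty$, this bound is attained up to a factor $1+o(1)$, uniformly in $m$, at all error levels up to $\tanh^2(k^{1/8}/(2m-1))$. For $m=o(n)$, the three cases of \eqref{eqn:urschel_lb} become the single threshold
$$\tanh^2\left(\frac{\ln n-\ln\ln n+\ln2+o(1)}{4m-2}\right),$$
in which even the term $\ln 2$ is optimal. This removes the factor $\ln^2\ln n$ from the second case. For $m=\omega(\ln n)$, it raises the third to $(1+o(1))\ln^2n/(16m^2)$.

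Theorem \ref{thm:mean} concerns $p$-norms. Its first part is an explicit bound that is smaller than \eqref{eqn:tropp} and \eqref{eqn:urschel} wherever those apply. Its second part determines the worst case, for fixed $p$, $k\to\infty$ and $\ln k=O(m)$, up to an additive $o(1)$ next to $\ln k$. The formula contains the negative term $-\ln\ln\ln k$, so even for $m=o(n)$ no choice of the additive constant in \eqref{eqn:tropp} is sharp in this range. Corollary \ref{cor:order} gives the order of the worst-case expected error for every $m<n$.

Several ingredients are borrowed. The extremal polynomial is the second-kind Chebyshev polynomial of \cite{KW}, and the chi-square formulation appears in \cite{Tr,U}. Repeated eigenvalues at quadrature or Chebyshev nodes are used in \cite{U,BN}. Weighting the nodes in proportion to their Lagrange coefficients is the idea behind the extrapolation designs of Hoel and Levine \cite{HL}. The main new work is in the upper bounds: Lemmas \ref{lm:ls} and \ref{lm:cms} bring in $n-m$, and Lemma \ref{lm:convex} supplies the precision needed for the lower-order terms.

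Section 2 reduces the problem to one on $m$ quadrature nodes. Section 3 treats probabilities, and Section 4 treats $p$-norms.

\section{Preliminary Results}

Throughout, $1\le m<n$ and $k=n-m$, and $\mathcal P_d$ is the set of real polynomials of degree at most $d$. We parametrize error levels by $L>0$, writing
$$\nu=2m-1,\qquad \alpha=L/\nu,\qquad \epsilon=\epsilon_m(L)=\tanh^2\alpha,\qquad\theta=1-\epsilon,\qquad S=\sinh L .$$
Let $G(t)=\operatorname{erf}\sqrt{t/2}$ be the distribution function of a $\chi^2_1$ variable. We use the following standard facts. The second follows from the Laplace transform $\E[e^{-t/Y}]=e^{-\sqrt{2t}}$, $Y\sim\chi_1^2$.

\begin{proposition}\label{prop:chi}
\leavevmode
\begin{enumerate}[(i)]
\item $G$ is concave on $[0,\infty)$, $G(t)\le\sqrt{2t/\pi}$, and $1-G(t)=e^{-(1+o(1))t/2}$ as $t\to\infty$.
\item If $Y_1,Y_2,\dots\sim\chi_1^2$ are independent and $a_j\ge0$, then a finite sum $\sum_j a_j^2/Y_j$ has the same law as $(\sum_j a_j)^2/Y_1$.
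\item If $Z\sim\chi^2_d$ and $0<\eta<1$, then $\bP[Z\le(1-\eta)d]\le e^{-d\eta^2/4}$. If $d=3$, then $\E[1/Z]=1$.
\end{enumerate}
\end{proposition}

After a shift and a scaling, we may assume that $\lambda_1=1$ and $\lambda_n=0$. We may also replace $b$ by a standard Gaussian vector. Its squared coordinates $Y_1,\dots,Y_n$ in an eigenbasis of $A$ are independent $\chi^2_1$ variables, and we ignore the null event that one of them vanishes. Since $\mathcal K_m(A,b)=\{P(A)b:P\in\mathcal P_{m-1}\}$, we have $\err\ge\epsilon$ if and only if
\begin{equation}\label{eqn:event}
\epsilon\,Y_1P(1)^2\le\sum_{i=2}^nY_i(\theta-\lambda_i)P(\lambda_i)^2\qquad\text{for all }P\in\mathcal P_{m-1}.
\end{equation}

If $\lambda_2,\dots,\lambda_n$ take fewer than $m$ distinct values, a polynomial vanishing at those below $1$ shows that $\err=0$. We exclude this case from now on. The measure $\mu=\sum_{i=2}^nY_i\delta_{\lambda_i}$ then has an $m$-point Gaussian quadrature rule, exact on $\mathcal P_{2m-1}$, with nodes $1\ge x_1>\dots>x_m\ge0$ and weights $w_1,\dots,w_m>0$. The nodes are the Ritz values of $\operatorname{diag}(\lambda_2,\dots,\lambda_n)$ on the $m$-dimensional Krylov subspace generated by $(\sqrt{Y_2},\dots,\sqrt{Y_n})$; see \cite{GM}. Both nodes and weights are independent of $Y_1$. Let $\ell_1,\dots,\ell_m\in\mathcal P_{m-1}$ be the Lagrange basis polynomials of the nodes.

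\begin{proposition}\label{prop:secular}
For every $\epsilon\in(0,1)$, we have $\err\ge\epsilon$ if and only if
$$x_1<1-\epsilon\qquad\text{and}\qquad Y_1\sum_{j=1}^m\frac{\epsilon\,\ell_j(1)^2}{w_j(1-\epsilon-x_j)}\le1 .$$
\end{proposition}

\begin{proof}
The right side of \eqref{eqn:event} equals $\sum_jw_j(1-\epsilon-x_j)P(x_j)^2$. As $\ell_1(1)\ne0$, the choice $P=\ell_1$ shows that $x_1<1-\epsilon$ is necessary. The values $P(x_j)$ are arbitrary and $P(1)=\sum_j\ell_j(1)P(x_j)$, so the claim follows from the Cauchy--Schwarz inequality and its equality case.
\end{proof}

For arbitrary nodes $\theta>x_1>\dots>x_m\ge0$, with Lagrange basis $\ell_j$, put
$$c_j(x)=|\ell_j(1)|\sqrt{\epsilon/(\theta-x_j)} .$$
The sum in Proposition \ref{prop:secular} is then $\sum_jc_j(x)^2/w_j$. The extremal nodes turn out to be
$$z_j=\theta\cos^2\phi_j,\qquad\phi_j=\frac{(2j-1)\pi}{2\nu},\qquad j=1,\dots,m .$$
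Note that $z_m=0$ and $\sin\phi_j\ge(2j-1)/\nu$.

\begin{proposition}\label{prop:cheb}
\leavevmode
\begin{enumerate}[(i)]
\item Some $Q\in\mathcal P_{m-1}$ satisfies $\sqrt{\theta-x}\,|Q(x)|\le1$ on $[0,\theta]$ and $\sqrt\epsilon\,Q(1)=S$.
\item $\sum_jc_j(x)\ge S$ whenever $\theta>x_1>\dots>x_m\ge0$, with equality at $x=z$.
\item The numbers $q_j=c_j(z)/S$ sum to one and are given by
\begin{equation}\label{eqn:q}
q_j=\frac{\kappa_j\sinh\alpha\cosh\alpha\coth L}{\nu\,(\sinh^2\alpha+\sin^2\phi_j)},\qquad \kappa_1=\dots=\kappa_{m-1}=2,\quad\kappa_m=1 .
\end{equation}
They decrease with $j$, and satisfy $q_j\le4(1+L)/(2j-1)^2$ and $\sum_{j>J}q_j\le(1+L)/J$ for integers $J\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $x=\theta\cos^2\phi$. Since $\nu$ is odd, $Q(x)=\sin\nu\phi/(\sqrt\theta\sin\phi)$ is a polynomial in $x$ of degree $m-1$. The point $x=1$ corresponds to $\phi=\mathrm i\alpha$, and $\sqrt\theta\sinh\alpha=\sqrt\epsilon$. This gives (i). Next,
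$$S=\sqrt\epsilon\sum_j\ell_j(1)Q(x_j)\le\sum_jc_j(x).$$
Equality holds at $z$, because $\sqrt{\theta-z_j}\,Q(z_j)=(-1)^{j-1}$ is the sign of $\ell_j(1)$. This gives (ii).

For (iii), $\omega(x)=\cos\phi\cos\nu\phi$ is a polynomial in $x$ of degree $m$ with zeros $z_1,\dots,z_m$, and
$$\omega(1)=\cosh\alpha\cosh L,\qquad|\omega'(z_j)|=\frac{\nu}{\kappa_j\theta\sin\phi_j},\qquad1-z_j=\theta(\sinh^2\alpha+\sin^2\phi_j).$$
Now \eqref{eqn:q} follows from $\ell_j(1)=\omega(1)/((1-z_j)\omega'(z_j))$ and $\sqrt{\epsilon/(\theta-z_j)}=\sinh\alpha/\sin\phi_j$. If $\alpha\le1$, then $\sinh\alpha\cosh\alpha\le2\alpha$, so $q_j\le4L\coth L/(2j-1)^2$, and $L\coth L\le1+L$. If $\alpha>1$, then $L>\nu$, so $q_j\le2\coth^2(1)/\nu\le4L/\nu^2\le 4L/(2j-1)^2$. The bound on the tail sum follows from $(2j-1)^2\ge4j(j-1)$.
\end{proof}

\section{Matching Lower and Upper Bounds}

The goal of this section is the following description of the worst-case distribution of the error.

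\begin{theorem}\label{thm:tail}
Let $1\le m<n$ and $k=n-m$.
\begin{enumerate}[(i)]
\item For every $L>0$,
$$\frac2\pi\arctan\frac1{\sinh L}\le\sup_{A\in\mathcal S^n}\bP\left[\err\ge\tanh^2\frac{L}{2m-1}\right]\le G\left(\frac{\min\big\{4k/\pi,\ (\sqrt k+5\sqrt{1+L})^2\big\}}{\sinh^2L}\right).$$
The first inequality is an equality when $k=1$.
\item As $k\to\infty$, uniformly in $m\ge1$ and $0<L\le k^{1/8}$,
$$\sup_{A\in\mathcal S^n}\bP\left[\err\ge\tanh^2\frac{L}{2m-1}\right]=(1+o(1))\,G\left(\frac{k}{\sinh^2L}\right).$$
\item Let $n\to\infty$ with $m=o(n)$, and fix $\xi\in\mathbb R$. Then
$$\sup_{A\in\mathcal S^n}\bP\left[\err\ge\tanh^2\frac{\ln n-\ln\ln n+\xi}{4m-2}\right]=\begin{cases}1-o(1/n)&\text{if }\xi<\ln2,\\ 1-\omega(1/n)&\text{if }\xi>\ln2.\end{cases}$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Lemmas \ref{lm:exact}, \ref{lm:upper1} and \ref{lm:upper2}. Part (ii) follows from part (i) and Lemma \ref{lm:lower}, because concavity gives $G((1+o(1))t)=(1+o(1))G(t)$ uniformly in $t>0$.

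For part (iii), take $2L=\ln n-\ln\ln n+\xi$. Then $k/S^2=(4e^{-\xi}+o(1))\ln n$, and hence
$$1-G\big((1+o(1))k/S^2\big)=n^{-2e^{-\xi}+o(1)}.$$
The case $\xi<\ln2$ now follows from the last assertion of Lemma \ref{lm:lower}, and the case $\xi>\ln2$ from part (i).
\end{proof}

We treat the lower bounds first. Given positive integers $n_1,\dots,n_m$ with sum $n-1$, let $A$ have the simple eigenvalue $1$ and the eigenvalues $z_j$ with multiplicities $n_j$. The measure $\mu$ is then its own Gaussian quadrature rule, with independent weights $w_j\sim\chi^2_{n_j}$. By Proposition \ref{prop:secular},
\begin{equation}\label{eqn:hard}
\err\ge\epsilon\quad\Longleftrightarrow\quad Y_1S^2\sum_{j=1}^m\frac{q_j^2}{w_j}\le1 .
\end{equation}

\begin{lemma}\label{lm:exact}
We have $\sup_A\bP[\err\ge\epsilon]\ge\frac2\pi\arctan(1/S)$, with equality if $k=1$.
\end{lemma}

\begin{proof}
In \eqref{eqn:hard}, each $w_j$ stochastically dominates a $\chi^2_1$ variable. By Proposition \ref{prop:chi}(ii), the event has probability at least $\bP[Y_1S^2\le Y_2]=\frac2\pi\arctan(1/S)$.

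If $k=1$ and $A$ is arbitrary, then $x_j=\lambda_{j+1}$ and $w_j=Y_{j+1}$. By Propositions \ref{prop:secular} and \ref{prop:chi}(ii), the probability is either zero or $\frac2\pi\arctan(1/\sum_jc_j(x))$. Proposition \ref{prop:cheb}(ii) gives the equality.
\end{proof}

\begin{lemma}\label{lm:lower}
As $k\to\infty$, uniformly in $m\ge1$ and $0<L\le k^{1/8}$,
$$\sup_{A\in\mathcal S^n}\bP[\err\ge\epsilon]\ge\big(1-O(k^{-1/8})\big)\,G\big((1-o(1))k/S^2\big).$$
If in addition $m=o(n)$, the term $O(k^{-1/8})$ can be replaced by $o(1/n)$.
\end{lemma}

\begin{proof}
Every node needs at least one eigenvalue, but almost all the mass of $(q_j)$ lies on $o(k)$ nodes. We therefore spend the spare eigenvalues on those nodes, in proportion to $q_j$.

Take $r=1$ for the first assertion and $r=3$ for the second, and set
$$J=\lfloor k^{4/5}\rfloor,\qquad D=\lceil k^{1/10}\rceil,\qquad\eta=k^{-1/40},\qquad k'=n-1-rm-J(D+1).$$
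In both cases $k'=(1-o(1))k$. For $1\le j\le m$, let $n_j=r+D+\lceil k'q_j\rceil$ if $j\le J$, and $n_j=r$ if $j>J$. These multiplicities sum to at most $n-1$, and we add the remainder to $n_1$.

By Proposition \ref{prop:chi}(iii), outside an event of probability at most $Je^{-k^{1/20}/4}$, we have $w_j\ge(1-\eta)k'q_j$ for all $j\le \min\{J,m\}$. In that case
$$\sum_{j\le J}\frac{q_j^2}{w_j}\le\frac1{(1-\eta)k'} .$$
Let $T=\sum_{j>J}q_j^2/w_j$, which is zero if $m\le J$. If $r=1$, Propositions \ref{prop:chi}(i)--(ii) and \ref{prop:cheb}(iii) give
$$\bP[T>\eta/k]\le\frac{1+L}{J}\sqrt{k/\eta}=O(k^{-13/80}).$$
If $r=3$, then $\E[T]=\sum_{j>J}q_j^2\le(1+L)^2/J^3$, and Markov's inequality gives $\bP[T>\eta/k]=O(k^{-9/8})=o(1/n)$.

Outside these exceptional events, $\sum_jq_j^2/w_j\le(1+o(1))/k$. As $Y_1$ is independent of the weights, \eqref{eqn:hard} gives both assertions.
\end{proof}

For the upper bounds, inserting the fixed polynomial $Q$ into \eqref{eqn:event} gives an estimate of the form \eqref{eqn:kw}, in which each of $n-1$ eigenvalues contributes. To reach $n-m$, the polynomial must adapt to $A$ and $b$. We do this in two ways. The first rests on a general inequality for least squares with random weights, and loses only a factor $4/\pi$.

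\begin{lemma}\label{lm:ls}
Let $H\subset\mathbb R^N$ be an affine subspace of dimension $d$ that contains a point $v\in[-1,1]^N$, and let $Y_1,\dots,Y_N\sim\chi^2_1$ be independent. Then
$$\E\left[\min_{u\in H}\sum_{i=1}^NY_iu_i^2\right]\le\frac4\pi(N-d).$$
\end{lemma}

\begin{proof}
We split the minimum into $N$ terms and compare them with $N$ numbers that sum to $N-d$. The case $d=0$ is immediate. Otherwise, write $H=v+\operatorname{range}(W)$, where $W\in\mathbb R^{N\times d}$ has rank $d$ and rows $r_i^T$. Put
$$M=\sum_iY_ir_ir_i^T,\qquad h_i=1-Y_ir_i^TM^{-1}r_i .$$
Then $h_i\ge0$ and $\sum_ih_i=N-d$. The minimizer $u$ satisfies $\sum_iY_iu_ir_i=0$. Hence $\sum_iY_iu_i(u_i-v_i)=0$, and the minimum equals $\sum_iY_i(2u_iv_i-u_i^2)$. Writing $\E_i$ for expectation over $Y_i$ alone, it suffices to show that
\begin{equation}\label{eqn:coordinate}
\E_i\big[Y_i(2u_iv_i-u_i^2)\big]\le\frac4\pi\,\E_i[h_i].
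\end{equation}

Let $M_i=M-Y_ir_ir_i^T$. If $M_i$ is singular, then $\operatorname{range}(W)$ contains the $i$th coordinate vector, so $u_i=0$ and \eqref{eqn:coordinate} holds. Otherwise, the Sherman--Morrison formula gives $h_i=1/(1+\beta Y_i)$ and $u_i=ah_i$, where $\beta=r_i^TM_i^{-1}r_i$ and $a=v_i-r_i^TM_i^{-1}\sum_{l\ne i}Y_lv_lr_l$ do not depend on $Y_i$. Maximizing over $a$ and using $|v_i|\le1$, we bound the left side of \eqref{eqn:coordinate} by
$$\E_i[Y_ih_i]^2\big/\E_i[Y_ih_i^2].$$
If $\beta=0$, this equals $1=\E_i[h_i]$. If $\beta>0$, put $x=\beta^{-1/2}$ and $I_l=\int_0^\infty t^le^{-xt-t^2/2}\,dt$. The identity $h_i=x\int_0^\infty e^{-xt}\cos(t\sqrt{Y_i})\,dt$ gives $\E_i[h_i]=xI_0$. Integrating by parts, $\E_i[Y_i/(x^2+Y_i)]=1-xI_0=I_1$. This equation and its derivative in $x$ yield
$$\E_i[Y_ih_i]=x^2I_1,\qquad\E_i[Y_ih_i^2]=x^3I_2/2 .$$
So \eqref{eqn:coordinate} follows once we show that $I_1^2\le\frac2\pi I_0I_2$.

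Let $f(t)=e^{-xt-t^2/2}/I_0$ on $(0,\infty)$, and let $f_0(t)\propto e^{-t^2/(2\sigma^2)}$ be the half-normal density with the same mean $I_1/I_0$. Since $e^{-xt}$ is decreasing, $\sigma<1$. Thus $\ln(f/f_0)$ is a quadratic polynomial with positive leading coefficient. In the inequality $\int(f-f_0)\ln(f/f_0)\ge0$, its constant and linear terms contribute nothing. Therefore
$$I_2/I_0=\int_0^\infty t^2f\,dt\ge\int_0^\infty t^2f_0\,dt=\frac\pi2(I_1/I_0)^2,$$
as required.
\end{proof}

\begin{lemma}\label{lm:upper1}
For every $A\in\mathcal S^n$ and $L>0$, we have $\bP[\err\ge\epsilon]\le G\big(4k/(\pi S^2)\big)\le\sqrt k/S$.
\end{lemma}

\begin{proof}
Let $\mathcal I=\{i:\lambda_i<\theta\}$. Dropping the terms with $i\notin\mathcal I$ can only increase the right side of \eqref{eqn:event}. If the $\lambda_i$, $i\in\mathcal I$, take fewer than $m$ distinct values, the probability is zero. Otherwise,
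$$H=\Big\{\big(\sqrt{\theta-\lambda_i}\,P(\lambda_i)\big)_{i\in\mathcal I}:P\in\mathcal P_{m-1},\ \sqrt\epsilon\,P(1)=S\Big\}$$
has dimension $m-1$, and it meets the cube $[-1,1]^{\mathcal I}$ by Proposition \ref{prop:cheb}(i). The event $\err\ge\epsilon$ implies $S^2Y_1\le F$, where $F=\min_{u\in H}\sum_{i\in\mathcal I}Y_iu_i^2$ is independent of $Y_1$. As $|\mathcal I|\le n-1$, Lemma \ref{lm:ls} gives $\E[F]\le4k/\pi$. By Jensen's inequality, the probability is at most $\E[G(F/S^2)]\le G(4k/(\pi S^2))$. The final bound follows from Proposition \ref{prop:chi}(i).
\end{proof}

The second approach removes the factor $4/\pi$ when $L=o(k)$. It starts from the observation that the leading quadrature nodes cannot carry much more than $k$ units of weight, whatever the spectrum.

\begin{lemma}\label{lm:cms}
For $J=1,\dots,m$, we have $w_1+\dots+w_J\le Y_2+\dots+Y_{k+J}$.
\end{lemma}

\begin{proof}
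For $J=m$, both sides equal the mass of $\mu$. For $J<m$, we use the Chebyshev--Markov--Stieltjes argument \cite[\S3.411]{Sz}. Let $R\in\mathcal P_{2m-2}$ satisfy $R(x_j)=1$ for $j\le J$, $R(x_j)=0$ for $j>J$, and $R'(x_j)=0$ for $j\ne J+1$. These conditions and Rolle's theorem locate all $2m-3$ zeros of $R'$, and it follows that $R$ lies below the indicator function of $(x_{J+1},\infty)$. Hence
$$w_1+\dots+w_J=\int R\,d\mu\le\mu\big((x_{J+1},\infty)\big).$$
The nodes are Ritz values of a matrix of order $n-1$ on a subspace of codimension $k-1$. Cauchy interlacing therefore gives $x_{J+1}\ge\lambda_{k+J+1}$. Only the indices $2\le i\le k+J$ can contribute to the right side.
\end{proof}

Lemma \ref{lm:cms} controls each weight through the rank of its node, and says nothing about where that node lies. To use it, we need a version of Proposition \ref{prop:cheb}(ii) that also keeps track of rank. This is the case $s=0$ of the next lemma. Positive values of $s$ are needed in Section 4. Set
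\begin{equation}\label{eqn:delta}
\delta(s)=s+6\pi\sqrt s\,\cosh\alpha\coth L .
\end{equation}

\begin{lemma}\label{lm:convex}
For all nodes $\theta>x_1>\dots>x_m\ge0$ and all $s\ge0$,
$$\prod_{j=1}^m\left(\frac{\epsilon\,\ell_j(1)^2}{\theta+s\epsilon-x_j}\right)^{q_j}\ge e^{-\delta(s)}S^2\prod_{j=1}^mq_j^{2q_j}.$$
\end{lemma}

\begin{proof}
We show that $\sum_jq_j\ln\ell_j(1)^2$ is convex in suitable coordinates, and compare it with its tangent plane at $z$. The variables $u_j=\ln(1-x_j)$ range over the convex set $\{\ln\epsilon<u_1<\dots<u_m\le0\}$, and
$$\ln|\ell_j(1)|=-\sum_{l\ne j}\ln|1-e^{u_j-u_l}| .$$
The function $-\ln|1-e^t|$ has second derivative $e^t/(1-e^t)^2>0$ on each side of $0$. So $C(u)=\sum_jq_j\ln\ell_j(1)^2$ is convex.

Put $\tau_j=(\theta-x_j)/\epsilon$ and $\sigma_j=(\theta-z_j)/\epsilon$, so that $e^{u_j}=\epsilon(1+\tau_j)$ and $c_j^2=\ell_j(1)^2/\tau_j$. Let $u^*$ correspond to $z$, and let $\partial$ denote the derivative at $u^*$ in the direction $u-u^*$. Since $u^*$ minimizes $\sum_jc_j$,
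$$0\le\frac2S\,\partial\sum_jc_j=\sum_jq_j\,\partial\ln c_j^2=\partial C-\sum_jq_j\left(1+\frac1{\sigma_j}\right)\ln\frac{1+\tau_j}{1+\sigma_j}.$$
We have $C(u)\ge C(u^*)+\partial C$ and $C(u^*)=\sum_jq_j\ln(S^2q_j^2\sigma_j)$. Consequently,
\begin{equation}\label{eqn:tangent}
\sum_jq_j\ln\frac{\ell_j(1)^2}{\tau_j+s}\ge\sum_jq_j\ln(S^2q_j^2)+\sum_jq_j\,f_s(\sigma_j,\tau_j),
\end{equation}
where
$$f_s(\sigma,\tau)=\left(1+\frac1\sigma\right)\ln\frac{1+\tau}{1+\sigma}-\ln\frac{\tau+s}{\sigma}.$$

We claim that, for all $\sigma,\tau>0$,
\begin{equation}\label{eqn:scalar}
f_s(\sigma,\tau)\ge-s-3\ln(1+s/\sigma).
\end{equation}
The $\tau$-derivative of $f_0$ has the sign of $\tau-\sigma$, so $f_0\ge0$. If $s\le\sigma$, then
$$f_s(\sigma,\tau)\ge f_0(\sigma,\tau+s)-(1+1/\sigma)s\ge-s-s/\sigma\ge-s-2\ln(1+s/\sigma).$$
If $s>\sigma$, we use $(1+1/\sigma)\ln(1+\tau)\ge\ln(1+\tau/\sigma)$ and $(1+1/\sigma)\ln(1+\sigma)\le1+\sigma$ to get
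$$f_s(\sigma,\tau)\ge-1-\sigma+\ln\frac{\tau+\sigma}{\tau+s}\ge-1-s-\ln(s/\sigma).$$
In this case $1\le2\ln(1+s/\sigma)$, and \eqref{eqn:scalar} follows.

Finally, let $\Delta=1/(\nu\sinh\alpha)$. Then $\sqrt{\sigma_j}=\sin\phi_j/\sinh\alpha\ge j\Delta$, while \eqref{eqn:q} gives $q_j\le2\Delta\cosh\alpha\coth L$. Thus
$$\sum_jq_j\ln(1+s/\sigma_j)\le2\cosh\alpha\coth L\int_0^\infty\ln(1+s/t^2)\,dt=2\pi\sqrt s\,\cosh\alpha\coth L .$$
The last sum in \eqref{eqn:tangent} is therefore at least $-\delta(s)$, and exponentiating gives the result.
\end{proof}

\begin{lemma}\label{lm:upper2}
For each $n$, $m$ and $L$, there is a random variable $V=\sum_{i=2}^na_iY_i$, with deterministic coefficients $0\le a_i\le e$ and $\E[V]\le(\sqrt k+5\sqrt{1+L})^2$, such that for every $A$ and every $s\in[0,1)$,
\begin{equation}\label{eqn:implication}
x_1<\theta\quad\text{and}\quad\err\ge(1-s)\epsilon\qquad\Longrightarrow\qquad Y_1\le\frac{e^{\delta(s)}}{1-s}\,\frac V{S^2}.
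\end{equation}
In particular, $\bP[\err\ge\epsilon]\le G\big((\sqrt k+5\sqrt{1+L})^2/S^2\big)$.
\end{lemma}

\begin{proof}
Assume the left side of \eqref{eqn:implication}. Apply Proposition \ref{prop:secular} at the level $(1-s)\epsilon$, then the arithmetic-geometric mean inequality with weights $q_j$, and then Lemma \ref{lm:convex}. This gives
\begin{equation}\label{eqn:amgm}
\frac1{(1-s)Y_1}\ge\sum_j\frac{\epsilon\,\ell_j(1)^2}{w_j(\theta+s\epsilon-x_j)}\ge e^{-\delta(s)}S^2\prod_j(q_j/w_j)^{q_j}.
\end{equation}
We need a linear upper bound for $\prod_j(w_j/q_j)^{q_j}$. For $\beta>0$, the numbers $h_j=q_j/(q_j+\beta)$ lie in $(0,1)$ and decrease with $j$. A second use of the arithmetic-geometric mean inequality, followed by summation by parts and Lemma \ref{lm:cms}, gives
\begin{equation}\label{eqn:abel}
\prod_j(h_jw_j/q_j)^{q_j}\le\sum_jh_jw_j\le h_1\sum_{i=2}^{k+1}Y_i+\sum_{j=2}^mh_jY_{k+j}.
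\end{equation}
By Proposition \ref{prop:cheb}(iii) and the identity $\sum_{j\ge1}a^2/(a^2+(2j-1)^2)=\frac{\pi a}4\tanh\frac{\pi a}2$,
$$\sum_j\frac{q_j}{q_j+t}\le\frac\pi2\sqrt{\frac{1+L}t},\qquad t>0 .$$
Put $\zeta=\pi\sqrt{(1+L)\beta}$ and $B=\pi^2(1+L)/2$. Evaluating this bound at $t=\beta$, and integrating it over $(0,\beta)$, we obtain respectively
$$\sum_jh_j\le B/\zeta,\qquad-\sum_jq_j\ln h_j\le\zeta .$$
Choose $\beta$ so that $\zeta=\sqrt B/(\sqrt k+\sqrt B)<1$, and let $V$ be $e^\zeta$ times the right side of \eqref{eqn:abel}. Then $\prod_j(w_j/q_j)^{q_j}\le V$, and \eqref{eqn:amgm} yields \eqref{eqn:implication}. Moreover, since $e^\zeta\le(1+\zeta)^2$,
$$\E[V]\le e^\zeta(k+B/\zeta)\le(1+\zeta)^2(\sqrt k+\sqrt B)^2=(\sqrt k+2\sqrt B)^2\le(\sqrt k+5\sqrt{1+L})^2 .$$
The event $\err\ge\epsilon$ implies $x_1<\theta$. The last assertion therefore follows from \eqref{eqn:implication} with $s=0$, the independence of $Y_1$ and $V$, and Jensen's inequality.
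\end{proof}

\section{Estimates for the Expected Error}

Integrating the worst-case tail gives an upper bound for each $p$-norm. That bound is not sharp in its lower-order terms, because the extremal matrix in Theorem \ref{thm:tail} changes with the level $L$. We now prove both the explicit bound and the exact asymptotics.

\begin{theorem}\label{thm:mean}
Let $1\le m<n$, $k=n-m$ and $1\le p<\infty$. Then
\begin{equation}\label{eqn:pnorm}
\sup_{A\in\mathcal S^n}\E[\err^p]^{1/p}\le\left(\frac{\ln(6k)+2\sqrt2\,p}{4m-2}\right)^2 .
\end{equation}
If $p$ is fixed, $k\to\infty$ and $\ln k=O(m)$, then
\begin{equation}\label{eqn:triple}
\sup_{A\in\mathcal S^n}\E[\err^p]^{1/p}=\tanh^2\left(\frac{\ln k-\ln\ln\ln k+\ln2+o(1)}{4m-2}\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Lambda=\nu\artanh\sqrt\err$, so that $\err\le\Lambda^2/\nu^2$. By Lemma \ref{lm:upper1} and the inequality $\sinh(L+r)\ge e^r\sinh L$,
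\begin{equation}\label{eqn:exp}
\bP[\Lambda\ge L+r]\le\frac{\sqrt k}{\sinh L}\,e^{-r},\qquad L>0,\ r\ge0 .
\end{equation}
For $L=\frac12\ln(6k)$ we have $\sinh L\ge\sqrt k$. Thus $\Lambda$ is stochastically dominated by $\frac12\ln(6k)$ plus a standard exponential variable, and Minkowski's inequality gives
$$\E[\Lambda^{2p}]^{1/(2p)}\le\tfrac12\ln(6k)+\Gamma(2p+1)^{1/(2p)}.$$
The function $\ln\Gamma(t+1)-t\ln(t/\sqrt2)$ vanishes at $t=2$, and for $t\ge2$ its derivative is at most $\ln(1+1/t)-1+\ln\sqrt2<0$. Hence $\Gamma(2p+1)^{1/(2p)}\le\sqrt2\,p$, which proves \eqref{eqn:pnorm}.

The idea behind \eqref{eqn:triple} is a balance between two effects. Raising $L$ by a constant increases $\epsilon$ by a factor $1+\Theta(1/L)$. On the other hand, by Lemma \ref{lm:upper2}, a large value of $Y_1$ lowers the error by a constant factor. The critical level is the one at which such values have probability about $1/L$.

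Fix $\xi\ne\ln2$ and take $2L=\ln k-\ln\ln\ln k+\xi$. Then $\alpha$ is bounded, and
\begin{equation}\label{eqn:ratio}
k/S^2=(4e^{-\xi}+o(1))\ln L .
\end{equation}
The logarithmic derivative of $\epsilon_m(L)$ is $4\alpha/(L\sinh2\alpha)=\Theta(1/L)$. A factor $1+o(1/L)$ in the error therefore corresponds to a change of $o(1)$ in $L$. Since $\xi$ can be taken arbitrarily close to $\ln2$, it suffices to show that $\sup_A\E[(\err/\epsilon)^p]$ is at least $1-o(1/L)$ when $\xi<\ln2$, and at most $1+o(1/L)$ when $\xi>\ln2$.

Suppose that $\xi<\ln2$. By Lemma \ref{lm:lower}, Proposition \ref{prop:chi}(i) and \eqref{eqn:ratio},
$$\sup_A\E[(\err/\epsilon)^p]\ge\sup_A\bP[\err\ge\epsilon]\ge1-O(k^{-1/8})-L^{-2e^{-\xi}+o(1)}=1-o(1/L).$$

Now suppose that $\xi>\ln2$, and let $A$ be arbitrary. All constants below are independent of $A$. Put
$$X=(\err/\epsilon)^p-1,\qquad\Omega=\{x_1<\theta\},\qquad\rho=\bP[\Omega].$$
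We estimate the positive and negative parts $X_+$ and $X_-$ separately.

By Proposition \ref{prop:secular}, $X_+$ vanishes outside $\Omega$. If $\Lambda=L+r$ with $r\ge0$, then concavity of $\tanh$ and convexity of $t^{2p}$ give, for $L\ge1$,
$$X\le(1+r/L)^{2p}-1\le(1+r)^{2p}/L .$$
By \eqref{eqn:exp} and \eqref{eqn:ratio}, $\bP[\Lambda\ge L+r]=O(\sqrt{\ln L}\,e^{-r})$, and so $\E[X_+^2]=O(\sqrt{\ln L}/L^2)$. By the Cauchy--Schwarz inequality, for some constant $C$,
\begin{equation}\label{eqn:plus}
\E[X_+]\le C\sqrt\rho\,(\ln L)^{1/4}/L .
\end{equation}

Since $\alpha$ is bounded and $L\to\infty$, \eqref{eqn:delta} gives $\delta(s)=O(\sqrt s)$ uniformly for $s\in(0,1)$. As $2e^{-\xi}<1$, we can fix $s\in(0,1)$ and $\gamma\in(0,1)$ such that
$$\limsup_{k\to\infty}\ 2e^{-\xi}\,e^{\delta(s)}\,\frac{1+s}{1-s}<\gamma .$$
For large $k$, \eqref{eqn:ratio} and Proposition \ref{prop:chi}(i) then show that the event
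$$Y_1>e^{\delta(s)}\,\frac{1+s}{1-s}\,\frac k{S^2}$$
has probability at least $L^{-\gamma}$. The variable $V$ of Lemma \ref{lm:upper2} has mean at most $(1+o(1))k$ and variance $2\sum_ia_i^2\le2e\,\E[V]$. By Chebyshev's inequality, the event $\Omega\cap\{V\le(1+s)k\}$ has probability at least $\rho-O(1/k)$, and it is independent of $Y_1$. When both events occur, \eqref{eqn:implication} forces $\err<(1-s)\epsilon$, and hence $X_-\ge s$. Therefore
\begin{equation}\label{eqn:minus}
\E[X_-]\ge s\rho L^{-\gamma}-O(1/k).
\end{equation}
Subtracting \eqref{eqn:minus} from \eqref{eqn:plus} and maximizing the resulting quadratic in $\sqrt\rho$, we find
$$\E[X]\le\frac{C^2\sqrt{\ln L}}{4sL^{2-\gamma}}+O(1/k)=o(1/L),$$
which proves \eqref{eqn:triple}.
\end{proof}

Together with the lower bounds of Section 3, this determines the order of the worst-case expected error with no restriction on $m$ or $n$ other than $m<n$.

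\begin{corollary}\label{cor:order}
There are absolute constants $C_1,C_2>0$ such that, for all $1\le m<n$,
$$C_1\min\left\{1,\frac{\ln^2(n-m+1)}{m^2}\right\}\le\sup_{A\in\mathcal S^n}\E[\err]\le C_2\min\left\{1,\frac{\ln^2(n-m+1)}{m^2}\right\}.$$
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eqn:pnorm} and $\err\le1$. For the lower bound, take $L=\frac12\ln(k+1)$, so that $k/\sinh^2L\ge4$. For $k$ larger than an absolute constant, Theorem \ref{thm:tail}(ii) gives $\sup_A\bP[\err\ge\epsilon_m(L)]\ge1/2$. For the finitely many remaining values of $k$, Theorem \ref{thm:tail}(i) gives a positive lower bound that does not depend on $m$. The claim follows from $\tanh t\ge\frac12\min\{1,t\}$.
\end{proof}

Replacing $A$ by $-A$ gives the same results for the smallest eigenvalue.

\end{document}
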